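\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\sphere}{\mathbb S^1}
\newcommand{\Reg}{\mathcal R}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\op}{\mathrm F}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Wsp}{W^{s,p}(\Omega)}
\newcommand{\ve}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}

\title{Sharp Conditions for Existence and Convergence of\\ Lifted Metric Double Integral Regularization}
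\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ciak, Melching and Scherzer compute metric double integral reconstructions of circle-valued functions by minimizing over a real phase in $W^{s,p}(\Omega)$, where $\Omega\subset\R^N$ and $0<s<1<p$. Their existence proof needs every circle-valued $W^{s,p}$ function to have such a phase, which is false for $1\le sp<N$. We show that for $1<sp<N$ the method is governed by the number $\beta_*=(1-s)(1-sp/N)$. If the forward operator is H\"older continuous in $L^1$ with an exponent above $\beta_*$, as in denoising and inpainting, then minimizers exist and are stable. For the exponent $\beta_*$ we construct a linear operator and exact data such that no regularization parameter $\alpha$ admits a minimizer. For denoising we construct a bounded phase in $W^{s,p}$ whose reconstructions from exact data blow up in $W^{s,p}$ as $\alpha\to0$, at the worst possible rate up to a logarithmic factor. For denoising of Lipschitz phases at noise level $\delta$, strong convergence for all data holds exactly when the usual condition $\delta^p/\alpha\to0$ is strengthened to $\delta^{p(1-\beta_*)}/\alpha\to0$. For $sp=1$ we prove only a nonexistence result.
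\end{abstract}

\section{Introduction}
Functions with values in the circle $\sphere$ arise whenever a quantity is observed modulo $2\pi$.
\begin{itemize}
\item In \emph{radar interferometry} one measures $w=\e^{\ii u}$. The terrain height is encoded in the real phase $u$, and finding it is called phase unwrapping \cite{GP}.
\item The \emph{hue} of a color image is an angle. Representing it by a real number removes the pointwise constraint from numerical computations.
\end{itemize}
To solve an equation $\op(w)=v^0$ from noisy data $v$, Ciak, Melching and Scherzer \cite{CMS} minimize
\begin{equation}\label{eq:original}
\int_{\Omega_2}d^p(\op(w),v)\dd x+\alpha\int_{\Omega\times\Omega}\frac{d^p(w(x),w(y))}{|x-y|^{N+sp}}\,\rho(x-y)\dd(x,y)
\end{equation}
over $w\in W^{s,p}(\Omega,\sphere)$. Here $d$ is the geodesic distance, and $\rho$ is a mollifier or the constant $1$. They prove existence and stability of minimizers. They also prove convergence when the noise level $\delta$ and the parameter satisfy $\alpha\to0$ and $\delta^p/\alpha\to0$.

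Their computations use a different problem: they substitute $w=\e^{\ii u}$ and minimize over $u\in\Wsp$. We ask how much of the theory holds for this \emph{lifted functional}.

\subsection*{Regularization when every function can be lifted}
Let $\Omega\subset\R^N$, $N\ge2$, be smooth, bounded and simply connected, and let $0<s<1<p$. By a theorem of Bourgain, Brezis and Mironescu \cite{BBM}, every $w\in W^{s,p}(\Omega,\sphere)$ has a phase in $\Wsp$ if and only if $sp<1$ or $sp\ge N$. In these cases one can lift a minimizer of \eqref{eq:original}. This is the proof of \cite[Lemma 6.6]{CMS}, where $N\le2$. The subsequent work on vector tomography imposes the same restriction \cite[Assumption 3.9]{MS}.

\subsection*{Phases in the remaining range}
For $1\le sp<N$ the regularizer does not control the phase. For suitable $\sigma>0$, the function $\exp(\ii|x|^{-\sigma})$ lies in $W^{s,p}$ near the origin but has no phase there in $W^{s,p}$ \cite{BBM}. So the lifted functional is not coercive, even modulo constants.

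Two substitutes are known for $sp>1$. Mironescu and Van Schaftingen \cite{MVS} estimate liftings to \emph{compact} covering spaces by a reverse oscillation inequality. For real phases, the regularizer controls only the size of $u$ in the larger space $W^{s,p}+W^{1,sp}$; see \cite{BM} and \cite[Theorems 1.4 and 1.6]{VS}. These results concern arbitrary functions. We know of no earlier result on whether minimizers of the lifted functional exist in $\Wsp$ in this range, or on whether they converge there.

\subsection*{Contents and results}
Let $1<sp<N$ and
\begin{equation}\label{eq:beta}
\boxed{\ \beta_*:=(1-s)\Big(1-\frac{sp}{N}\Big).\ }
\end{equation}
\begin{enumerate}
\item If $\op$ is H\"older continuous in $L^1$ with exponent $\beta>\beta_*$, then the lifted functional has minimizers, and they are stable (Theorems \ref{thm:existence} and \ref{thm:stability}). This includes denoising and inpainting.
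\item The threshold is sharp. There are an injective linear operator with exponent $\beta_*$ and exact data, generated by a bounded phase in $\Wsp$, such that no $\alpha>0$ admits a minimizer (Theorem \ref{thm:nonexistence}).
\item The convergence theorem does not extend to phases, even for denoising. For exact data from a suitable bounded phase in $\Wsp$, the seminorms of the minimizers grow like $\alpha^{-\beta_*/(sp)}$, up to a logarithmic factor. Faster growth is impossible (Theorem \ref{thm:blowup}).
\item For denoising of a Lipschitz phase, with $\alpha\to0$ and $\delta^p/\alpha\to0$, the minimizers converge strongly in $\Wsp$ for all data if and only if $\delta^{p(1-\beta_*)}/\alpha\to0$. They converge weakly for all data if and only if this quotient stays bounded (Theorem \ref{thm:lipschitz}).
\end{enumerate}
Convergence of phases is understood modulo constants in $2\pi\Z$. The operators in all our examples satisfy the hypotheses of \cite{CMS}, so the theory there does apply to \eqref{eq:original}. What fails is the passage to phases. The case $sp=1$ is discussed in Section \ref{sec:discussion}.

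The main tool is a version of the estimate of \cite{MVS} that is localized to level sets of the phase (Proposition \ref{prop:truncation}). For the positive results we combine it with level set iteration in the manner of De Giorgi and Stampacchia \cite{Sta} and with Widman's hole filling \cite{Wid}. The negative results use tall, narrow peaks, as does the obstruction in \cite{BBM}. The new point is to force every minimizer to climb such a peak, although the data determine its height only modulo $2\pi$ (Lemma \ref{lem:peak}).

\section{Setting}
\begin{assumption}
We assume the following throughout.
\begin{itemize}
\item $N\ge2$, $0<s<1<p<\infty$ and $q:=sp$. Except in Section \ref{sec:discussion}, $1<q<N$.
\item $\Omega\subset\R^N$ is a bounded, connected open set with Lipschitz boundary, and $0\in\Omega$. The set $\Omega_2\subset\R^N$ is bounded and has positive measure.
\item $\rho:\R^N\to[0,\infty)$ is even, bounded and measurable. There are $\tau,\eta>0$ with $\rho(z)\ge\tau$ for $|z|\le\eta$.
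\end{itemize}
\end{assumption}

Unless stated otherwise, positive constants $c,C$ depend only on $\Omega,\rho,s,p$. We write
\[
\Delta u:=u(x)-u(y),\qquad |t|_\circ:=\operatorname{dist}(t,2\pi\Z),\qquad u^{a,b}:=\min\{\max\{u,a\},b\},
\]
so that $d(\e^{\ii a},\e^{\ii b})=|a-b|_\circ$. The Gagliardo seminorm on an open set $U$ is given by
\[
[u]_U^p:=\int_{U\times U}\frac{|\Delta u|^p}{|x-y|^{N+q}}\dd(x,y),\qquad [u]:=[u]_\Omega .
\]

\begin{definition}
Let $\op:W^{s,p}(\Omega,\sphere)\to L^p(\Omega_2,\sphere)$, $v\in L^p(\Omega_2,\sphere)$ and $\alpha>0$. Put
\[
\D(u):=\int_{\Omega_2}d^p(\op(\e^{\ii u}),v)\dd x,\qquad
\Reg(u;A):=\int_{A\times A}|\Delta u|_\circ^p\dd\mu,\qquad
\mathrm d\mu:=\frac{\rho(x-y)}{|x-y|^{N+q}}\dd(x,y),
\]
and $\Reg(u):=\Reg(u;\Omega)$. The \emph{lifted functional} is
\[
\boxed{\ \F^v_\alpha(u):=\D(u)+\alpha\Reg(u).\ }
\]
Minimizers are taken over $\Wsp$ unless another set is named. For $0<\beta\le1$ we call $\op$ \emph{$\beta$-H\"older} if there is $L>0$ such that
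\[
\|\op(w)-\op(w')\|_{L^1(\Omega_2)}\le L\|w-w'\|_{L^1(\Omega)}^\beta\qquad\text{for all }w,w'\in W^{s,p}(\Omega,\sphere).
\]
\end{definition}

\begin{remark}
The operators of denoising ($\op=\mathrm{id}$) and inpainting (restriction to $\Omega_2\subset\Omega$) are $1$-H\"older. Every H\"older operator satisfies \cite[Assumption 3.2]{CMS}. Indeed, the regularizer bounds the $W^{s,p}$ norm of a circle-valued function, and $W^{s,p}$ embeds compactly into $L^1$. Since $d^p$ is Lipschitz, we also have
\begin{equation}\label{eq:holder}
|\D(u)-\D(u')|\le CL\|\e^{\ii u}-\e^{\ii u'}\|_{L^1}^\beta\le CL\,|\{u\ne u'\}|^\beta .
\end{equation}
\end{remark}

We call $u$ \emph{normalized} if it has a median in $[-\pi,\pi]$. This can be arranged by adding a constant in $2\pi\Z$, which does not change $\F^v_\alpha(u)$. We use the compact embedding $\Wsp\subset L^p(\Omega)$ and the Sobolev--Poincar\'e inequality (see \cite{DPV})
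\begin{equation}\label{eq:sobolev}
\|f-m\|_{L^{p^*}(\Omega)}\le C[f],\qquad p^*:=\frac{Np}{N-q},\quad m\text{ a median of }f\in\Wsp .
\end{equation}
We also need two elementary facts. Polar coordinates give, for Lipschitz $g$ and measurable $A\subset\Omega$,
\begin{equation}\label{eq:lip}
\int_{A\times\Omega}\frac{\min\{|\Delta g|,2\pi\}^p}{|x-y|^{N+q}}\dd(x,y)\le C\Lip(g)^q|A| .
\end{equation}
Moreover,
\begin{equation}\label{eq:cut}
|\Delta\min\{u,t\}|_\circ\le|\Delta u^{t-2\pi,t}|\qquad\text{whenever }\max\{u(x),u(y)\}>t .
\end{equation}
To see this, let $u(x)>t$ and $z=(t-u(y))_+$. The two sides are then $|z|_\circ$ and $\min\{z,2\pi\}$.

\begin{definition}
Let $X$ be the set of measurable $u:\Omega\to\R$ with $\Reg(u)<\infty$ and $u^{a,b}\in\Wsp$ for all $a<b$. Given $\psi\in X$, we write
\[
A_t:=\{\psi>t\},\qquad G(t):=\Reg(\psi;A_t).
\]
\end{definition}
We have $\Wsp\subset X$, and $\e^{\ii u}\in W^{s,p}(\Omega,\sphere)$ for $u\in X$. Both $\Wsp$ and $X$ are preserved by a change of sign, by adding a Lipschitz function, and by $u\mapsto\min\{u,t\}$. For the last operation on $X$, use \eqref{eq:cut}.

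\subsection{Estimates on level sets}
\begin{proposition}\label{prop:truncation}
For $\psi\in X$ and $b-a\ge1$,
\begin{equation}\label{eq:truncation}
[\psi^{a,b}]^p\le C(b-a)^{p-q}\,\Reg(\psi;\{a<\psi<b\})\le C(b-a)^{p-q}\big(G(a)-G(b)\big).
\end{equation}
\end{proposition}
The power $p-q$ can also be read off from the decomposition in \cite[Theorem 1.6]{VS}. What matters here is that only pairs of points in the level set appear on the right. Step 2 below is the argument of \cite[Section 3.1]{MVS}, and Step 3 uses an idea of Hedberg \cite{Hed}.

\begin{proof}
The second inequality holds because $\{a<\psi<b\}^2$ and $A_b^2$ are disjoint subsets of $A_a^2$. For the first, put $f=\psi^{a,b}$ and
\[
h(x,y):=\begin{cases}|\Delta f|^p&\text{if }f(x),f(y)\in(a,b)\text{ and }|\Delta f|\le1,\\0&\text{otherwise.}\end{cases}
\]
Then $h\le1$ and $\int h\dd\mu\le\Reg(\psi;\{a<\psi<b\})$.

\emph{Step 1: Crossings.} In Steps 1--3, $f$ is a continuous $W^{s,p}$ function from an interval $I$ to $[a,b]$, and $h$ is defined as above. Put
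\[
\varphi(\xi):=\int_I\frac{h(\xi,\zeta)}{|\xi-\zeta|^{1+q}}\dd\zeta .
\]
Let $Y$ be an open interval of values between $f(x)$ and $f(y)$, with $|Y|\le1$. By continuity there is an open interval $J$ between $x$ and $y$ that $f$ maps onto $Y$, with the endpoints of $J$ going to those of $Y$. We call $J$ a crossing of $Y$. On $J\times J$ we have $h=|\Delta f|^p$. So for $1<\sigma\le q$, Morrey's inequality (see \cite[(3.1)]{MVS}) gives
\begin{equation}\label{eq:morrey}
|Y|^p\le C|J|^{\sigma-1}\int_{J\times J}\frac{h(\xi,\zeta)}{|\xi-\zeta|^{1+\sigma}}\dd(\xi,\zeta).
\end{equation}
Crossings $J_1,\dots,J_n$ of disjoint intervals of length $1$ are disjoint. Taking $\sigma$-th roots in \eqref{eq:morrey}, summing and using H\"older's inequality, we obtain
\begin{equation}\label{eq:crossings}
n\le C\Big(\sum_i|J_i|\Big)^{1-1/\sigma}\Big(\sum_i\int_{J_i\times J_i}\frac{h(\xi,\zeta)}{|\xi-\zeta|^{1+\sigma}}\dd(\xi,\zeta)\Big)^{1/\sigma}.
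\end{equation}

\emph{Step 2: Small increments.} Fix $\sigma=(1+q)/2$. If $x<y$ and $|\Delta f|\le1$, then \eqref{eq:morrey} yields
\[
|\Delta f|^p\le C(y-x)^{\sigma-1}\int_{x<\xi<\zeta<y}\frac{h(\xi,\zeta)}{(\zeta-\xi)^{1+\sigma}}\dd(\xi,\zeta).
\]
The integral of $(y-x)^{\sigma-2-q}$ over $\{x<\xi,\ y>\zeta\}$ equals $C(\zeta-\xi)^{\sigma-q}$. By Fubini's theorem, these pairs contribute at most $C\int_I\varphi$ to the one-dimensional seminorm $[f]_I^p$.

\emph{Step 3: Large increments.} Since $h\le1$, splitting the integral at $|\xi-\zeta|=\varphi(\xi)^{-1/q}$ gives
\[
\int_I\frac{h(\xi,\zeta)}{|\xi-\zeta|^{1+\sigma}}\dd\zeta\le C\varphi(\xi)^{\sigma/q}.
\]
Let $M$ be the $1/\sigma$-th power of the Hardy--Littlewood maximal function of $\chi_I\varphi^{\sigma/q}$. As $q/\sigma>1$, we have $\int M^q\le C\int_I\varphi$. If $|\Delta f|>1$, then \eqref{eq:crossings} with $n=\lfloor|\Delta f|\rfloor$ shows that $|\Delta f|\le CM(x)|x-y|$. These pairs therefore contribute at most
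\[
\int_I\int_\R\frac{\min\{b-a,\ CM(x)|z|\}^p}{|z|^{1+q}}\dd z\dd x\le C(b-a)^{p-q}\int M^q .
\]
Together with Step 2 this gives $[f]_I^p\le C(b-a)^{p-q}\int_I\varphi$.

\emph{Step 4: Dimension $N$.} With the suitably normalized invariant measure $\mathrm d\ell$ on lines, for convex $U$ and $\Phi\ge0$,
\begin{equation}\label{eq:slicing}
\int_{U\times U}\Phi\dd(x,y)=\int\!\!\int_{(\ell\cap U)^2}\Phi(\xi,\zeta)|\xi-\zeta|^{N-1}\dd(\xi,\zeta)\dd\ell .
\end{equation}
On almost every line, a function in $W^{s,p}(U)$ is thus in $W^{s,p}$, and it has a continuous representative because $q>1$. Consequently
\[
[f]_U^p\le C(b-a)^{p-q}\int_{U\times U}\frac{h(x,y)}{|x-y|^{N+q}}\dd(x,y)
\]
if $U$ is a cube, and hence also if $U$ is a bi-Lipschitz image of a cube.

Cover $\overline\Omega$ by finitely many open sets of diameter at most $\eta$ whose intersections $U_i$ with $\Omega$ are such images. Then $[f]^p\le C\sum_i[f]_{U_i}^p$, as in \cite[Lemma 3.5]{MVS}. Indeed, close pairs of points lie in a common $U_i$, and the other pairs are handled by chaining Poincar\'e's inequality on overlapping sets $U_i$. Since $\rho(x-y)\ge\tau$ on $U_i\times U_i$, the assertion follows.
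\end{proof}

\begin{corollary}
If $\psi\in X$ is normalized, $a\ge\pi$ and $b-a\ge1$, then
\begin{equation}\label{eq:measure}
|A_b|^{1-q/N}\le C(b-a)^{-q}\big(G(a)-G(b)\big).
\end{equation}
\end{corollary}
\begin{proof}
The function $\psi^{a,b}$ has median $a$ and equals $b$ on $A_b$. Combine \eqref{eq:sobolev} and \eqref{eq:truncation}.
\end{proof}

The next lemma bounds the cost of passing through many periods while staying close to $2\pi\Z$. It is a nonlocal form of the Modica--Mortola estimate for phase transitions \cite{Mod}.

\begin{lemma}\label{lem:transition}
Let $B\subset\Omega$ be a ball of radius $r\le\eta/2$, let $\psi\in X$ and let $b-a\ge4\pi$. Put $P_-=B\cap\{\psi\le a\}$, $P_+=B\cap\{\psi\ge b\}$ and $Z=B\cap\{a<\psi<b\}$. Then
\[
(b-a)\,|P_-|\,|P_+|\le Cr^{N+1}\Big(\int_Z|\psi|_\circ^p\dd x\Big)^{1-1/q}\Reg(\psi;Z)^{1/q}.
\]
\end{lemma}
\begin{proof}
Let $\Gamma$ be the set of lines that meet both $P_-$ and $P_+$ in positive length. By \eqref{eq:slicing}, its measure is at least $(2r)^{-N-1}|P_-||P_+|$. For almost every $\ell\in\Gamma$, the continuous representative of $\psi^{a,b}$ on $\ell\cap B$ takes both values $a$ and $b$. So it crosses every interval $(2\pi j+1,2\pi j+2)$, $j\in\Z$, contained in $(a,b)$. There are at least $c(b-a)$ such intervals, and $|\psi|_\circ\ge1$ almost everywhere on their crossings. With $h$ as in the preceding proof, \eqref{eq:crossings} for $\sigma=q$ gives
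\[
b-a\le C\Big(\int_{\ell\cap Z}|\psi|_\circ^p\Big)^{1-1/q}\Big(\int_{(\ell\cap B)^2}\frac{h(\xi,\zeta)}{|\xi-\zeta|^{1+q}}\dd(\xi,\zeta)\Big)^{1/q}.
\]
Integrate over $\Gamma$ and apply H\"older's inequality. Then use Fubini's theorem for the first factor and \eqref{eq:slicing} for the second.
\end{proof}

\section{Existence}
Cutting off a phase can increase $\Reg$, because $|\cdot|_\circ$ is periodic. The following lemma shows that the increase is paid for by the single layer below the cut.

\begin{lemma}\label{lem:comparison}
Let $u$ minimize $\F^v_\alpha$ over $\Wsp$ or over $X$. Let $g$ be Lipschitz and $t\in2\pi\Z$. For either choice of sign, put $\psi=\pm(u-g)$ and $u_t=g\pm\min\{\psi,t\}$. Then $u_t=u$ outside $A_t$, $\e^{\ii u_t}=\e^{\ii g}$ on $A_t$, and
\begin{equation}\label{eq:comparison}
G(t)\le C_1\big(G(t-2\pi)-G(t)\big)+C_1\Lip(g)^q|A_t|+\frac{2^{p-1}}\alpha\big(\D(u_t)-\D(u)\big),
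\end{equation}
where $C_1$ depends only on $\Omega,\rho,s,p$.
\end{lemma}
\begin{proof}
The first two assertions are clear. The integrands of $\Reg(u)$ and $\Reg(u_t)$ agree outside $P=(A_t\times\Omega)\cup(\Omega\times A_t)$. On $P$, the triangle inequality and \eqref{eq:cut} give
\[
|\Delta u|_\circ^p\ge2^{1-p}|\Delta\psi|_\circ^p-|\Delta g|_\circ^p,\qquad
|\Delta u_t|_\circ^p\le2^{p-1}\big(|\Delta g|_\circ^p+|\Delta\psi^{t-2\pi,t}|^p\big).
\]
By \eqref{eq:lip} and \eqref{eq:truncation},
\[
\Reg(u)-\Reg(u_t)\ge2^{1-p}G(t)-C\Lip(g)^q|A_t|-C\big(G(t-2\pi)-G(t)\big).
\]
By minimality, the left side is at most $(\D(u_t)-\D(u))/\alpha$.
\end{proof}

We use \eqref{eq:comparison} by adding $C_1G(t)$ to both sides and dividing by $1+C_1$. This puts the factor $\theta_1:=C_1/(1+C_1)<1$ in front of $G(t-2\pi)$.

\begin{lemma}\label{lem:iteration}
Let $0<\theta<1$, $\beta>\beta_*$ and $H,V>0$, and let $u\in X$ be normalized. Suppose that for both $\psi=u$ and $\psi=-u$,
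\begin{equation}\label{eq:recursion}
G(t)\le\theta\,G(t-2\pi)+H\min\{1,|A_t|/V\}^\beta\qquad\text{for }t=4\pi,6\pi,\dots
\end{equation}
Then $u\in\Wsp$ and
\[
[u]^p\le C\Big(\Reg(u)+\big(HV^{-\beta_*}\big)^{1/s}\Big),
\]
where $C$ also depends on $\theta$ and $\beta$.
\end{lemma}
\begin{proof}
Decreasing $\beta$ preserves \eqref{eq:recursion}. We may therefore assume that $\vartheta:=\beta/(1-q/N)$ lies in $(1-s,1)$. Then
\[
\gamma:=\frac{q\vartheta}{1-\vartheta}>\frac{q(1-s)}{s}=p-q .
\]
Define $T$ by $T^q=HV^{-(1-q/N)}$, so that $HT^{p-q}=(HV^{-\beta_*})^{1/s}$. Put $t_n=2^{n+1}\pi$ and $G_n=G(t_n)$ for $n\ge0$.

By \eqref{eq:measure}, $|A_{t_{n+1}}|^{1-q/N}\le Ct_n^{-q}G_n$. Iterating \eqref{eq:recursion} from $t_{n+1}$ to $t_{n+2}$ gives
\[
G_{n+2}\le\theta^{2^{n+1}}\Reg(u)+C\min\big\{H,\ H^{1-\vartheta}(T/t_n)^{q\vartheta}G_n^\vartheta\big\}.
\]
Young's inequality, with $\nu=2^{-p}4^{q-p}$, turns this into
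\[
G_{n+2}\le\nu G_n+\theta^{2^{n+1}}\Reg(u)+CH\min\{1,(T/t_n)^\gamma\}.
\]
So the numbers $y_n=(t_n^{p-q}G_n)^{1/p}$ satisfy
\[
y_{n+2}\le\tfrac12y_n+C\big(t_n^{p-q}\theta^{2^{n+1}}\Reg(u)\big)^{1/p}+C\big(Ht_n^{p-q}\min\{1,(T/t_n)^\gamma\}\big)^{1/p}.
\]
Since $\gamma>p-q>0$ and $y_0+y_1\le C\Reg(u)^{1/p}$, summation yields
\[
\sum_ny_n\le C\Reg(u)^{1/p}+C(HT^{p-q})^{1/p}.
\]
By \eqref{eq:truncation}, $[\psi^{t_n,t_{n+1}}]\le Cy_n$ and $[u^{-t_0,t_0}]^p\le C\Reg(u)$. Finally,
\[
u=u^{-t_0,t_0}+\sum_n\big(u^{t_n,t_{n+1}}-t_n\big)-\sum_n\big((-u)^{t_n,t_{n+1}}-t_n\big)
\]
pointwise, so Minkowski's inequality gives the bound. On a bounded set, a measurable function with finite seminorm belongs to $L^p$.
\end{proof}

\subsection{Existence of minimizers}
\begin{theorem}\label{thm:existence}
Let $1<sp<N$, and let $\op$ be $\beta$-H\"older with $\beta>\beta_*$. Then $\F^v_\alpha$ attains its minimum over $\Wsp$ for all $v\in L^p(\Omega_2,\sphere)$ and $\alpha>0$. Every minimizer satisfies
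\begin{equation}\label{eq:apriori}
[u]^p\le C\big(\alpha^{-1}+\alpha^{-1/s}\big),
\end{equation}
where $C$ also depends on $L$, $\beta$ and $|\Omega_2|$, but not on $v$.
\end{theorem}
\begin{proof}
We first minimize over $X$. Let $(u_n)$ be a normalized minimizing sequence, so that $\Reg(u_n)$ is bounded. By \eqref{eq:truncation}, each sequence $(u_n^{-j,j})_n$, $j\in\mathbb N$, is bounded in $\Wsp$. By compactness, a diagonal subsequence of $(u_n)$ converges almost everywhere to some $u:\Omega\to[-\infty,\infty]$. By \eqref{eq:measure}, $\sup_n|\{|u_n|>t\}|\to0$ as $t\to\infty$, so $u$ is finite almost everywhere. Fatou's lemma gives $u\in X$ and $\Reg(u)\le\liminf\Reg(u_n)$, and \eqref{eq:holder} gives $\D(u_n)\to\D(u)$. Thus $u$ is a minimizer over $X$.

Now let $u$ be any normalized minimizer over $X$ or over $\Wsp$. Comparison with a constant gives $\Reg(u)\le\pi^p|\Omega_2|/\alpha$. Lemma \ref{lem:comparison} with $g=0$ and \eqref{eq:holder} give \eqref{eq:recursion} with $\theta=\theta_1$, $V=|\Omega|$ and $H=CL/\alpha$. By Lemma \ref{lem:iteration}, $u$ belongs to $\Wsp$ and satisfies \eqref{eq:apriori}. In particular, the minimizer over $X$ is also a minimizer over $\Wsp$.
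\end{proof}

We do not claim that $\e^{\ii u}$ minimizes \eqref{eq:original}, since circle-valued functions without a phase do not compete.

\subsection{Nonexistence of minimizers}
The \emph{peak} of height $k$ on a ball $B=B(x_0,r)$ is the function
\[
g(x)=k\big(1-|x-x_0|/r\big)_+ .
\]
By \eqref{eq:lip}, $\Reg(g)\le Ck^qr^{N-q}$, whereas $[g]^p$ is of order $k^pr^{N-q}$. A minimizer could try to fit data near $\e^{\ii g}$ with a bounded phase, by dropping back by $2\pi$ in thin layers. The next lemma rules this out.

\begin{lemma}\label{lem:peak}
There are $c_0,\ve_0>0$, depending only on $\Omega,\rho,s,p$, with the following property. Suppose that the fidelity term has the form
\[
\D(u)=\int_\Omega\lambda\,d^p(\e^{\ii u},\tilde v)\dd x,\qquad 0\le\lambda\in L^1(\Omega),\quad\tilde v\in L^p(\Omega,\sphere).
\]
Let $g$ be the peak of height $k$ on a ball $B\subset\Omega$ of radius $r\le\eta/2$, and let $\lambda\ge\lambda_0>0$ on $B$. Assume that
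\begin{equation}\label{eq:peakhyp}
\ve:=\frac\alpha{\lambda_0}\Big(\frac kr\Big)^q\le\ve_0,\qquad
\int_B\lambda\,d^p(\e^{\ii g},\tilde v)\dd x+\e^{-c_0k}\int_\Omega\lambda\dd x\le\ve\lambda_0r^N .
\end{equation}
Then every minimizer $u$ of $\D+\alpha\Reg$ satisfies
\[
\int_{\{|u|>k/8\}}(\lambda+\lambda_0)\dd x>\ve\lambda_0r^N .
\]
\end{lemma}
\begin{proof}
Define $c_0$ by $\e^{-16\pi c_0}=\theta_1$. By \eqref{eq:peakhyp}, $\e^{-c_0k}\le C\ve_0$, so $k\ge100\pi$ if $\ve_0$ is small. Put
\[
Q:=k^qr^{N-q}=\ve\lambda_0r^N/\alpha,\qquad E:=\{|u|>k/8\}.
\]
Suppose that the conclusion fails. Then $|E|\le\ve r^N$ and $\int_E\lambda\le\alpha Q$.

We apply Lemma \ref{lem:comparison} with $\psi=g-u$. For $t\in2\pi\Z$ with $t\ge k/8$ we have $A_t\subset B\cup E$. Hence $\Lip(g)^q|A_t|\le CQ$. From $d^p(\e^{\ii u},\tilde v)\ge2^{1-p}|\psi|_\circ^p-d^p(\e^{\ii g},\tilde v)$ we also get
\[
\D(u_t)-\D(u)\le2\int_{B\cup E}\lambda\,d^p(\e^{\ii g},\tilde v)\dd x-2^{1-p}\int_{A_t}\lambda|\psi|_\circ^p\dd x
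\le C\alpha Q-2^{1-p}\int_{A_t}\lambda|\psi|_\circ^p\dd x .
\]
Thus \eqref{eq:comparison} becomes
\[
G(t)+\frac c\alpha\int_{A_t}\lambda|\psi|_\circ^p\dd x\le\theta_1G(t-2\pi)+CQ .
\]
Iterate this over the multiples of $2\pi$ in $[k/8,k/4]$, of which there are at least $k/(16\pi)-1$. We obtain
\[
G(k/4)+\frac c\alpha\int_{A_{k/4}}\lambda|\psi|_\circ^p\dd x\le C\e^{-c_0k}\Reg(\psi)+CQ\le CQ .
\]
The last step uses $\Reg(\psi)\le C(\Reg(u)+\Reg(g))$, the bounds $\Reg(g)\le CQ$ and $\alpha\Reg(u)\le\pi^p\int\lambda$, and \eqref{eq:peakhyp}.

Now take $a=k/4$ and $b=k/2$ in Lemma \ref{lem:transition}. The preceding estimate gives
\[
\Reg(\psi;Z)\le CQ,\qquad\int_Z|\psi|_\circ^p\dd x\le C\ve r^N .
\]
The set $P_+$ contains $B(x_0,r/4)\setminus E$, and $P_-$ contains $B\setminus(B(x_0,7r/8)\cup E)$. So $|P_\pm|\ge cr^N$ if $\ve_0$ is small. The lemma yields
\[
kr^{2N}\le Cr^{N+1}(\ve r^N)^{1-1/q}Q^{1/q}=C\ve^{1-1/q}kr^{2N}.
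\]
Since $q>1$, this is a contradiction for small $\ve_0$.
\end{proof}

Fix $r_0>0$ with $B(0,r_0)\subset\Omega$. For $j\ge j_0$ put
\[
r_j=4^{-j},\qquad B_j=B\big((2r_j,0,\dots,0),r_j\big),
\]
where $j_0\ge1$ is so large that $3r_{j_0}\le\min\{r_0,\eta\}$. The balls $B_j\subset\{r_j<|x|<3r_j\}$ are disjoint. Given heights $k_j>0$, let $g_j$ be the peak of height $k_j$ on $B_j$.

\begin{lemma}\label{lem:sawtooth}
Suppose that $\sum_j(j^qk_j^qr_j^{N-q})^{1/p}<\infty$. Then there is $u^\dagger\in\Wsp$ with $0\le u^\dagger\le2\pi$ and
\[
|B_j\cap\{\e^{\ii u^\dagger}\ne\e^{\ii g_j}\}|\le Cr_j^N/j\qquad\text{for all }j\ge j_0 .
\]
\end{lemma}
\begin{proof}
Let $\Theta_j$ be the continuous $2\pi$-periodic function that is the identity on $[0,2\pi-1/j]$ and affine on $[2\pi-1/j,2\pi]$. The function $\Theta_j\circ g_j$ vanishes outside $B_j$, takes values in $[0,2\pi]$, and has Lipschitz constant at most $2\pi jk_j/r_j$. By \eqref{eq:lip}, $[\Theta_j\circ g_j]^p\le Cj^qk_j^qr_j^{N-q}$. Hence $u^\dagger=\sum_j\Theta_j\circ g_j$ belongs to $\Wsp$. The set of $t\in[0,k_j]$ with $\Theta_j(t)-t\notin2\pi\Z$ has length at most $k_j/(2\pi j)$. Polar coordinates in $B_j$ give the stated bound.
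\end{proof}

The operator in our example is a change of variables that magnifies a neighborhood of the origin.

\begin{theorem}\label{thm:nonexistence}
Let $1<sp<N$ and $\Omega_2=\Omega$. Define the homeomorphism $\Psi$ of $\Omega$ by
\[
\Psi(x)=(|x|/r_0)^{1/\beta_*-1}x\quad\text{for }|x|<r_0,\qquad\Psi(x)=x\quad\text{otherwise}.
\]
Then $\op(w)=w\circ\Psi$ is $\beta_*$-H\"older. There is a bounded $u^\dagger\in\Wsp$ such that, for the exact data $v^0=\op(\e^{\ii u^\dagger})$ and every $\alpha>0$, the functional $\F^{v^0}_\alpha$ has no minimizer in $\Wsp$.
\end{theorem}
\begin{proof}
The image of Lebesgue measure under $\Psi$ has density
\[
\lambda(x)=\beta_*(|x|/r_0)^{-N(1-\beta_*)}\quad\text{for }|x|<r_0,\qquad\lambda(x)=1\quad\text{otherwise}.
\]
By rearrangement, $\int_E\lambda\le C|E|^{\beta_*}$ for all measurable $E\subset\Omega$. With $f=|w-w'|\le2$, Jensen's inequality gives
\[
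\|\op(w)-\op(w')\|_{L^1}=\int_\Omega\lambda f\dd x\le C\int_0^2|\{f>t\}|^{\beta_*}\dd t\le C\|f\|_{L^1}^{\beta_*}.
\]

Let $(\kappa_j)$ be a sequence in $\{1,\frac12,\frac13,\dots\}$ that takes each of these values infinitely often, and put $k_j=\kappa_jr_j^{-(N-q)/p}$. Then $k_j^qr_j^{N-q}\le r_j^{N\beta_*}$, so Lemma \ref{lem:sawtooth} provides $u^\dagger$. The fidelity term has the form required in Lemma \ref{lem:peak}, with $\tilde v=\e^{\ii u^\dagger}$. On $B_j$ we have
\[
\lambda_{0,j}\le\lambda\le3^N\lambda_{0,j},\qquad\lambda_{0,j}:=c_1r_j^{-N(1-\beta_*)},\qquad c_1:=\beta_*(r_0/3)^{N(1-\beta_*)}.
\]
Because
\begin{equation}\label{eq:identity}
N(1-\beta_*)=q+s(N-q),
\end{equation}
the number $\ve$ in \eqref{eq:peakhyp} equals $\alpha\kappa_j^q/c_1$.

Fix $\alpha>0$ and suppose that $u\in\Wsp$ is a minimizer. Choose $\kappa=1/n$ with $\ve=\alpha\kappa^q/c_1\le\ve_0$, and consider only those $j$ with $\kappa_j=\kappa$. For large $j$ the second condition in \eqref{eq:peakhyp} holds too. Indeed, its first term is at most $C\lambda_{0,j}r_j^N/j$, and $\e^{-c_0k_j}$ decays faster than any power of $r_j$. So the sets $E_j=\{|u|>k_j/8\}$ satisfy
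\[
C|E_j|^{\beta_*}+\lambda_{0,j}|E_j|>\ve\lambda_{0,j}r_j^N=\ve c_1r_j^{N\beta_*}.
\]
It follows that $|E_j|\ge c_2r_j^N$ with $c_2>0$ independent of $j$. Hence $k_j^{p^*}|E_j|\ge c_2\kappa^{p^*}$ along a sequence with $k_j\to\infty$. This is impossible, because $u\in L^{p^*}(\Omega)$ by \eqref{eq:sobolev}.
\end{proof}

A $\beta_*$-H\"older operator is $\beta$-H\"older for every $\beta\le\beta_*$. So, for $1<sp<N$, minimizers exist for all $\beta$-H\"older operators, all data and all $\alpha$ if and only if $\beta>\beta_*$.

\section{Stability and Convergence}
Stability is a consequence of the bound \eqref{eq:apriori}, which replaces coercivity.

\begin{theorem}\label{thm:stability}
Let the assumptions of Theorem \ref{thm:existence} hold, fix $\alpha>0$, and let $v_n\to v$ in $L^p(\Omega_2,\sphere)$. Every sequence of normalized minimizers $u_n$ of $\F^{v_n}_\alpha$ has a weakly convergent subsequence in $\Wsp$. The limit $u$ of any such subsequence minimizes $\F^v_\alpha$, and $\Reg(u_n)\to\Reg(u)$ along it.
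\end{theorem}
\begin{proof}
The sequence is bounded in $\Wsp$ by \eqref{eq:apriori} and \eqref{eq:sobolev}. Since $|\F^{v_n}_\alpha-\F^v_\alpha|\le C\|v_n-v\|_{L^1}$ uniformly on $\Wsp$, it is a minimizing sequence for $\F^v_\alpha$. Weak convergence in $\Wsp$ implies convergence in $L^p$. With respect to the latter, $\D$ is continuous by \eqref{eq:holder} and $\Reg$ is lower semicontinuous by Fatou's lemma. Both assertions follow.
\end{proof}

In the rest of this section $\op=\mathrm{id}$ and $\Omega_2=\Omega$. Given $u^\dagger\in\Wsp$, we say that $v$ has \emph{noise level} $\delta$ if $\int_\Omega d^p(v,\e^{\ii u^\dagger})\dd x\le\delta^p$. A minimizer $u$ then satisfies
\begin{equation}\label{eq:basic}
\D(u)+\alpha\Reg(u)\le\delta^p+\alpha\Reg(u^\dagger).
\end{equation}
The parameter choice of \cite[Theorem 4.3]{CMS} is
\begin{equation}\label{eq:rule}
\alpha_n\to0,\qquad\delta_n^p/\alpha_n\to0 .
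\end{equation}
It does recover the phase in a weak sense.

\begin{lemma}\label{lem:inmeasure}
Let $u^\dagger\in\Wsp$, let \eqref{eq:rule} hold, and let $v_n$ have noise level $\delta_n$. Let $u_n$ be minimizers of $\F^{v_n}_{\alpha_n}$ such that $\phi_n=u_n-u^\dagger$ is normalized. Then $\Reg(\phi_n)\to0$, and $\phi_n\to0$ in measure.
\end{lemma}
\begin{proof}
By \eqref{eq:basic}, $|\phi_n|_\circ\to0$ in $L^p$ and $\limsup\Reg(u_n)\le\Reg(u^\dagger)$. Every subsequence has a further subsequence along which $|\phi_n|_\circ\to0$ almost everywhere. Along it, the nonnegative functions
\[
2^{p-1}\big(|\Delta u_n|_\circ^p+|\Delta u^\dagger|_\circ^p\big)-|\Delta\phi_n|_\circ^p
\]
converge almost everywhere to $2^p|\Delta u^\dagger|_\circ^p$. Fatou's lemma gives $\Reg(\phi_n)\to0$. By \eqref{eq:measure} with $a=\pi$ and $b=3\pi/2$, we get $|\{|\phi_n|>3\pi/2\}|\to0$. Together with $|\phi_n|_\circ\to0$ in $L^p$, this gives convergence in measure.
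\end{proof}

In $\Wsp$, however, no parameter choice with $\alpha\to0$ recovers every phase, even weakly and from exact data.

\begin{theorem}\label{thm:blowup}
Let $1<sp<N$ and $\op=\mathrm{id}$.
\begin{enumerate}
\item Let $u^\dagger\in\Wsp$, let $v$ have noise level $\delta$, and let $\delta^p\le\alpha\le1$. Then every minimizer $u$ of $\F^v_\alpha$ satisfies
\[
[u]\le C\alpha^{-\beta_*/(sp)},
\]
where $C$ also depends on $\Reg(u^\dagger)$.
\item There is $u^\dagger\in\Wsp$ with $0\le u^\dagger\le2\pi$ such that, for $v^0=\e^{\ii u^\dagger}$ and all sufficiently small $\alpha$, every minimizer $u$ of $\F^{v^0}_\alpha$ satisfies
\[
[u]\ge c\,\alpha^{-\beta_*/(sp)}|\log\alpha|^{-3/s}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $u$ is normalized.

1. By \eqref{eq:basic}, $\Reg(u)\le H_0:=1+\Reg(u^\dagger)$. Lemma \ref{lem:comparison} with $g=0$ gives $G(t)\le\theta_1G(t-2\pi)+C|A_t|/\alpha$. Since also $G(t)\le H_0$, condition \eqref{eq:recursion} holds with $\beta=1$, $H=CH_0$ and $V=\alpha$. Now apply Lemma \ref{lem:iteration}.

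2. Define $k_j$ by $k_j^q=j^{-3p}r_j^{q-N}$. The series in Lemma \ref{lem:sawtooth} is $\sum j^{s-3}$, so that lemma provides $u^\dagger$. The numbers $(k_j/r_j)^q=j^{-3p}4^{jN}$ tend to infinity, and each is at most $4^N$ times the preceding one. For small $\alpha$, let $j$ be the largest index with $\ve:=\alpha(k_j/r_j)^q\le\ve_0$. Then $\ve\ge4^{-N}\ve_0$ and $j\le C|\log\alpha|$, and $j\to\infty$ as $\alpha\to0$.

For $\lambda=\lambda_0=1$, the left side of the second condition in \eqref{eq:peakhyp} is at most $Cr_j^N/j+\e^{-c_0k_j}|\Omega|$. So this condition holds for small $\alpha$, and Lemma \ref{lem:peak} gives $|\{|u|>k_j/8\}|\ge cr_j^N$. By \eqref{eq:sobolev},
\[
[u]^q\ge ck_j^qr_j^{s(N-q)}=cj^{-3p}r_j^{-N\beta_*}\ge c|\log\alpha|^{-3p}\alpha^{-\beta_*}.
\]
In the last step we used $r_j^{-N}=j^{3p}\ve/\alpha\ge c/\alpha$.
\end{proof}

For Lipschitz phases convergence can be restored, but only by regularizing more strongly than \eqref{eq:rule} demands.

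\begin{theorem}\label{thm:lipschitz}
Let $1<sp<N$ and $\op=\mathrm{id}$, and let $u^\dagger$ be Lipschitz. Let $\delta_n,\alpha_n>0$ satisfy \eqref{eq:rule}, and put
\[
\omega_n:=\delta_n^{p(1-\beta_*)}/\alpha_n .
\]
Consider data $v_n$ of noise level $\delta_n$, and minimizers $u_n$ of $\F^{v_n}_{\alpha_n}$ such that $u_n-u^\dagger$ is normalized.
\begin{enumerate}
\item We have $u_n\to u^\dagger$ strongly in $\Wsp$ for all such $v_n,u_n$ if and only if $\omega_n\to0$.
\item We have $u_n\to u^\dagger$ weakly in $\Wsp$ for all such $v_n,u_n$ if and only if $(\omega_n)$ is bounded.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Sufficiency.} Apply Lemma \ref{lem:comparison} with $g=u^\dagger$. The last term in \eqref{eq:comparison} is at most
\[
\frac C{\alpha_n}\int_{A_t}d^p(\e^{\ii u^\dagger},v_n)\dd x\le\frac C{\alpha_n}\min\{\delta_n^p,|A_t|\}.
\]
For $t\ge4\pi$, \eqref{eq:measure} gives $|A_t|\le C(G(t-2\pi)-G(t))$. So the second term in \eqref{eq:comparison} can be merged with the first. Therefore $u_n-u^\dagger$ satisfies \eqref{eq:recursion} with
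\[
\beta=1,\qquad H=C\delta_n^p/\alpha_n,\qquad V=\delta_n^p,
\]
and with some $\theta<1$ that depends on $\Lip(u^\dagger)$ but not on $n$. Lemma \ref{lem:iteration} yields
\[
[u_n-u^\dagger]^p\le C\big(\Reg(u_n-u^\dagger)+\omega_n^{1/s}\big).
\]
Together with Lemma \ref{lem:inmeasure} and \eqref{eq:sobolev}, this proves sufficiency in both statements.

\emph{Necessity.} Consider a subsequence along which $\omega_n$ is bounded away from zero. Define $r$ and $k$, depending on $n$, by
\[
\pi^p|B(0,r)|=\delta_n^p,\qquad\alpha_n(k/r)^q=\ve_0 .
\]
Let $g$ be the peak of height $k$ on $B=B(0,r)$. Put $v_n=\e^{\ii g}$ on $B$ and $v_n=\e^{\ii u^\dagger}$ elsewhere. These data have noise level $\delta_n$. By \eqref{eq:identity},
\[
k^qr^{s(N-q)}=\ve_0r^{N(1-\beta_*)}/\alpha_n=c\,\omega_n .
\]
Thus $k$ grows at least like a negative power of $r$, and $r\to0$. For large $n$, Lemma \ref{lem:peak} applies with $\lambda=\lambda_0=1$ and gives $|\{|u_n|>k/8\}|\ge cr^N$. Since $u^\dagger$ is bounded, \eqref{eq:sobolev} implies
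\[
[u_n-u^\dagger]^q\ge ck^qr^{s(N-q)}\ge c\,\omega_n\qquad\text{for large }n .
\]
This excludes strong convergence. If $\omega_n\to\infty$ along the subsequence, it also excludes weak convergence.
\end{proof}

\begin{remark}
For $N=p=2$ and $s=3/4$ we have $\beta_*=1/16$, so strong convergence requires $\delta^{15/8}/\alpha\to0$. The choice $\alpha=\delta^{1.9}$ satisfies \eqref{eq:rule}. Yet for suitable noise it produces phases with unbounded seminorms, even when $u^\dagger=0$.
\end{remark}

\section{Discussion of the Results and an Open Problem}\label{sec:discussion}
\subsection{The borderline case $sp=1$}
The estimate of liftings behind Proposition \ref{prop:truncation} fails for $sp=1$ \cite[Lemma 5.1]{MVS}. Nonexistence at the exponent $\beta_*$ can still be proved, now with a nonlinear operator and for small $\alpha$.

\begin{proposition}\label{prop:borderline}
Let $sp=1$ and $\Omega_2=\Omega$. There is a $\beta_*$-H\"older operator $\op$ such that, for $v\equiv1$ and all sufficiently small $\alpha$, the functional $\F^v_\alpha$ has no minimizer in $\Wsp$.
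\end{proposition}
\begin{proof}
Inequalities \eqref{eq:sobolev} and \eqref{eq:lip} remain valid for $q=1$. Take $k_j=r_j^{-(N-1)/p}$, so that $\Lip(g_j)=r_j^{-N(1-\beta_*)}$ and $\Reg(g_j)\le Cr_j^{N\beta_*}$. Let $u_*=\sum_jg_j$. By Minkowski's inequality, $\Reg(u_*)<\infty$, and the values of $\Reg$ at the partial sums, which are Lipschitz, converge to $\Reg(u_*)$.

Put $m(w)=\|w-\e^{\ii u_*}\|_{L^1}$. For $u\in\Wsp$ we have $m:=m(\e^{\ii u})>0$. Otherwise $u-u_*$ would take values in $2\pi\Z$ and be locally of class $W^{1/p,p}$ on the connected set $\Omega\setminus\{0\}$. Such a function is constant \cite[Appendix B]{BBM}. But $u\in L^{p^*}$, whereas $u_*\notin L^{p^*}$ because $k_j^{p^*}r_j^N=1$.

Let $t=m^{1-\beta_*}$ and $z_j=r_j^N/m$. Then
\[
\int_{|x-y|<t}|\Delta g_j|_\circ^p\dd\mu\le Cr_j^N\min\{\Lip(g_j),\ \Lip(g_j)^pt^{p-1}\}=Cm^{\beta_*}\min\{z_j^{\beta_*},\ z_j^{-(p-1)/N}\}.
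\]
Since $(z_j)$ is geometric, Minkowski's inequality shows that pairs with $|x-y|<t$ contribute at most $Cm^{\beta_*}$ to $\Reg(u_*)$. As $d^p$ is Lipschitz, the contributions of the other pairs to $\Reg(u)$ and $\Reg(u_*)$ differ by at most $Cm/t=Cm^{\beta_*}$. Hence
\[
\Reg(u)\ge\Reg(u_*)-Cm^{\beta_*}.
\]

Let $\op(w)$ be the constant function $\exp\big(\ii+\ii\,(m(w)/(2|\Omega|))^{\beta_*}\big)$. This operator is $\beta_*$-H\"older, and $\D(u)\ge|\Omega|+cm^{\beta_*}$. For small $\alpha$ we conclude that $\F^v_\alpha(u)>|\Omega|+\alpha\Reg(u_*)$ for every $u\in\Wsp$. The partial sums of $u_*$ approach this lower bound.
\end{proof}

We have not been able to decide the case $sp=1$, $\beta>\beta_*$. In particular, it remains open whether the lifted denoising functional always has a minimizer when $sp=1$.

\subsection{Conclusion}
In the plane, \cite[Lemma 6.6]{CMS} excludes the range $1\le sp<2$. Theorem \ref{thm:nonexistence} and Proposition \ref{prop:borderline} show that no part of this range can be admitted under the hypotheses made there. For denoising and inpainting, Theorem \ref{thm:existence} reduces the exclusion to the single value $sp=1$. For $1<sp<N$, the same number $\beta_*$ determines the continuity of the operator needed for existence, the worst growth of the denoised phases, and the parameter choice needed to recover a Lipschitz phase in $W^{s,p}$.

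\end{document}
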